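# A REGULARITY THEOREM FOR PRODUCTS OF NON UNIFORM RANDOM PERMUTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularity theorem is proved for random permutations of $n$ objects whose relative entropy with respect to the uniform distribution is $O(n)$, with no other assumption on their laws. If $X$ and $Y$ are independent permutations of this kind, then after a relabelling of the objects the law of $Y\pi X$ depends only on the permuton of $\pi$, up to $o(n)$ in Hamming transportation distance. In particular $YVX$ is within $o(n)$ of uniform whenever $V$ is independent of $X,Y$ and randomizes pairs.

Two applications concern structures that are insensitive to changing $o(n)$ entries of a permutation. Among bounded right invariant metrics with this property, those whose Mallows model concentrates for large values of the parameter are exactly the relabelled, asymptotically continuous functionals of the permuton. Their normalizing constants are computed along subsequences. Among metric topologies with this property, the weak topology is, up to relabelling, the finest in which composition is continuous at the identity and a large deviation principle holds with a rate that is finite arbitrarily near the identity.

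*2020 Mathematics Subject Classification.* 60B15, 60F10, 05A05, 62F12.

*Key words and phrases.* Permutation, Composition, Entropy, Large Deviation, Mallows Model.

## 1. Introduction

Write $S_n$ for the group of permutations of $[n]$, $e$ for its identity, and $\mathbb P_n$ for the uniform distribution on it. Many models for rankings have the form

$$e^{\theta T_n(\pi)-Z_n(\theta)},$$

with a statistic $T_n$ of order $n$. The best known are the Mallows models, in which $T_n$ is a multiple of the distance to a central permutation in a right invariant metric ([D, Chapter 6]).

Mukherjee [M] obtained variational formulas for $Z_n(\theta)$ for the foot rule, Spearman's rank correlation and Kendall's tau. His tool was the large deviation principle for $\mathbb P_n$ in the weak topology, which goes back to [Tr] (see also [KKRW], [BDMW]). He raised two questions about the reach of this method. Which statistics are continuous in the weak topology? And is there another topology, better adapted to composition, which carries a large deviation principle and has more continuous statistics?

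This paper studies composition for all distributions whose relative entropy with respect to $\mathbb P_n$ is $O(n)$. A single such distribution can be very far from having a finite description. It may be uniform on an arbitrary set of $e^{-Kn}n!$ permutations. The main theorem shows that when two of them are composed, they interact only through a partition of $[n]$ into boundedly many blocks. In this way the weak topology is recovered from the group law, which leads to answers to both questions under the hypotheses stated below.

### 1.1. Comparing permutations on two scales

The first scale is the macroscopic one of [HKMRS].

**Definition 1.1.** Let $\mathcal U$ be the set of *permutons*, that is, probability measures on $[0,1]^2$ with uniform marginals, and let $u$ be Lebesgue measure. For $\pi\in S_n$, let $L(\pi)\in\mathcal U$ spread mass $1/n$ evenly over each cell $(i,\pi(i))$ of the $n\times n$ grid. Let $d_\square(\mu,\nu)$ be the supremum of $|\mu(A)-\nu(A)|$ over rectangles $A$ with sides parallel to the axes.

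The metric $d_\square$ induces the weak topology on $\mathcal U$. This space is compact, and each of its points is a limit of $L(\pi_n)$ for some $\pi_n\in S_n$ ([HKMRS]). Under $\mathbb P_n$, the permuton $L(\pi)$ satisfies a large deviation principle with speed $n$ and good rate function $D(\mu\|u)$, the Kullback-Leibler divergence ([M, Theorem 2.1]).

The second scale sees individual entries.

**Definition 1.2.** Let $d_H(\pi,\sigma):=\#\{i:\pi(i)\ne\sigma(i)\}$. For random permutations $X,X'$, or their laws, let $\mathsf W(X,X')$ be the minimum of $\mathbb E\,d_H(X,X')$ over all couplings. With $H$ denoting Shannon entropy in natural units, set

$$D(X):=\log n!-H(X).$$

A sequence of random permutations $X_n\in S_n$ has *finite rate* if $D(X_n)=O(n)$.

Every model $e^{\theta T_n-Z_n(\theta)}$ with $\max|T_n|=O(n)$ has finite rate. For a partition $\mathcal B$ of $[n]$, let $|\mathcal B|$ be its number of blocks, and let $S_{\mathcal B}$ be the group of permutations that map each block to itself. The symbol $U_{\mathcal B}$ denotes a uniform element of $S_{\mathcal B}$, independent of everything else.

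**Definition 1.3.** For each $n$ let $\Phi_n$ map $S_n$ into a metric space, whose metric is written $\rho$. The sequence $\Phi_n$ is called

- *robust* if $\rho(\Phi_n(\pi_n),\Phi_n(\pi_n'))\to0$ whenever $d_H(\pi_n,\pi_n')=o(n)$;
- *permuton continuous* if $\rho(\Phi_n(\pi_n),\Phi_n(\pi_n'))\to0$ whenever $d_\square(L(\pi_n),L(\pi_n'))\to0$;
- *permuton continuous after relabelling* if there are $\tau_n\in S_n$ such that the maps $\pi\mapsto\Phi_n(\tau_n\pi\tau_n^{-1})$ are permuton continuous.

The first two properties have equivalent $\epsilon$-$\delta$ forms, valid uniformly over $S_n$ for all large $n$, and these will be used freely. The third property implies the first. Since a relabelling is only a new numbering of the objects, it cannot be avoided in any conclusion drawn from the group law.

### 1.2. Main results of this paper

The central result is the following regularity theorem. Throughout, $C$ denotes an absolute constant whose value may change.

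**Theorem 1.4.** *Let $K\ge1$ and $0<\epsilon<1$, and let $X$ be a random element of $S_n$ with $D(X)\le Kn$. There is a non random partition $\mathcal B$ of $[n]$ with*

$$|\mathcal B|\le\exp(CK^5\epsilon^{-32})$$

*such that*

$$\mathsf W(YhX,\,YX)\le\epsilon n$$

*for every $h\in S_{\mathcal B}$ and every $Y$ independent of $X$ with $D(Y)\le Kn$.*

**Remark 1.5.** Averaging over $h$ gives $\mathsf W(YU_{\mathcal B}X,YX)\le\epsilon n$. So to simulate $YX$ with this accuracy, it is enough to draw the sets $X^{-1}(c)$ and $Y(c)$ for $c\in\mathcal B$, and to match them uniformly at random. All other features of the two laws can be discarded. The exponents have not been optimized, but the form of the bound in $K$ is correct: section 3.1 shows that $\exp(K^2/5)$ blocks can be necessary when $\epsilon=1/10$.

The next theorem restates this in terms of permutons. Its second part says that the Spearman model studied in [M] is universal, in the sense that every product of two independent finite rate permutations is close to a mixture of its two sided translates.

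**Theorem 1.6.** *Let $X_n,Y_n$ be independent and of finite rate. There are non random $\tau_n\in S_n$ with the following properties.*

*(a) If $d_\square(L(\pi_n),L(\pi'_n))\to0$, then*

$$\mathsf W\big(Y_n\tau_n\pi_n\tau_n^{-1}X_n,\ Y_n\tau_n\pi'_n\tau_n^{-1}X_n\big)=o(n).$$

*(b) Let $N_{n,\theta}$ be independent of $(X_n,Y_n)$, with law proportional to $\exp\{-\theta n^{-2}\sum_i(i-\pi(i))^2\}$. Then*

$$\lim_{\theta\to\infty}\limsup_{n\to\infty}\frac1n\mathsf W\big(Y_nX_n,\ Y_n\tau_nN_{n,\theta}\tau_n^{-1}X_n\big)=0.$$

A first application gives criteria for a product to be nearly uniform.

**Theorem 1.7.** *Let $X_n$ have finite rate.*

*(a) One has $\mathsf W(Y_nX_n,\mathbb P_n)=o(n)$ for every independent finite rate sequence $Y_n$ if and only if this holds for $Y_n=U_{\mathcal B_n}$ whenever $|\mathcal B_n|$ is bounded.*

*(b) Let $X_n,V_n,Y_n$ be independent, with $Y_n$ also of finite rate. Suppose that the total variation distance between $(V_n(i),V_n(j))$ and a uniform pair of distinct points, averaged over $i\ne j$, tends to $0$. Then*

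$$\mathsf W(Y_nV_nX_n,\mathbb P_n)=o(n).$$

Thus if $t$ repetitions of a finite rate shuffle randomize two cards, then after $t+2$ repetitions the deck can be coupled to agree with a uniform deck in all but $o(n)$ places on average. Section 3.2 shows that a product of two independent finite rate permutations, both of which randomize pairs, need not be close to uniform.

**Remark 1.8.** On the macroscopic scale, Jin [J] found the permuton limit of a product of two Mallows permutations. Gorski [G] studies the composition of general permutons, and gives conditions under which it commutes with limits. Those results describe the permuton of a product, whereas Theorems 1.4 and 1.6 describe its law on the scale of single entries.

The closest results for arbitrary subsets of the group are due to Helfgott and Seress [HS, Proposition 3.15] and to Keevash and Lifshitz [KL]. By [KL, Theorem 1.3], if a symmetric set $A$ of even permutations has density at least $\exp(-cn^{1-1/M})$, where $M<\log n$, then $A^{8M}$ contains a large subgroup. In a similar range, [KL, Theorem 1.11] gives $L^2$ mixing in $M$ steps under a pseudorandomness hypothesis. The subgroup $S_{n/2}\times S_{n/2}$ is identified there as an obstacle to going below density $2^{-n}$. The conclusions of [HS] and [KL] have no Hamming error. At the price of such an error, the results above cover density $e^{-Kn}$ for every $K$, use only two or three factors, and determine the distribution of the product.

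Theorem 1.4 is an almost periodicity statement in the spirit of [CS], with a subgroup of almost periods. Theorem 1.7(b) is similar in spirit to results of [GV] on pairwise uniform distributions on powers of a quasirandom group.

The remaining results concern the two questions of [M]. The first describes the continuous statistics in terms of the group alone.

**Theorem 1.9.** *A robust sequence $T_n:S_n\to[0,1]$ is permuton continuous after relabelling if and only if, for each $\epsilon>0$, there are independent finite rate sequences $X_n,Y_n$ such that for all large $n$*

$$\max_{\pi\in S_n}\big|\mathbb E\,T_n(Y_n\pi X_n)-T_n(\pi)\big|\le\epsilon.$$

For metrics the criterion has a statistical meaning. Let $d_n$ be a right invariant metric or pseudometric on $S_n$ with values in $[0,1]$, and put $\ell_n(\pi):=d_n(\pi,e)$. Consider the Mallows model

$$M_{n,\theta,\pi_0}(\pi):=e^{-\theta n\,d_n(\pi,\pi_0)-Z_n(\theta)}.$$

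For the foot rule and Kendall's tau, divided by $n^2$, this is the scaling of [M].

**Theorem 1.10.** *Suppose that $\ell_n$ is robust.*

*(a) The following are equivalent.*

1. *$\lim_{\theta\to\infty}\limsup_{n}\mathbb E\,d_n(\pi,\pi_0)=0$, where $\pi$ has law $M_{n,\theta,\pi_0}$.*
2. *For every $\epsilon>0$ there are $\theta\ge0$ and $m\in\mathbb N$, free of $n$, and estimators $\hat\pi_n$ based on $m$ independent draws from $M_{n,\theta,\pi_0}$, such that $\limsup_n\max_{\pi_0}\mathbb E\,d_n(\hat\pi_n,\pi_0)\le\epsilon$.*
3. *For every $\epsilon>0$ there is $K<\infty$ such that $\mathbb P_n(\ell_n\le\epsilon)\ge e^{-Kn}$ for all large $n$.*
4. *$\ell_n$ is permuton continuous after a relabelling $\tau_n$.*

*(b) If these conditions hold, then every subsequence has a further subsequence along which $\max_\pi|\ell_n(\tau_n\pi\tau_n^{-1})-F(L(\pi))|\to0$ for some continuous $F:\mathcal U\to[0,1]$. Along it, for every $\theta\in\mathbb R$,*

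$$\frac{Z_n(\theta)-Z_n(0)}n\longrightarrow-\min_{\mu\in\mathcal U}I_\theta(\mu),\qquad I_\theta(\mu):=\theta F(\mu)+D(\mu\|u),$$

*and under $M_{n,\theta,\pi_0}$ the permuton $L(\tau_n^{-1}\pi\pi_0^{-1}\tau_n)$ satisfies a large deviation principle with rate function $I_\theta-\min I_\theta$.*

**Remark 1.11.** The six classical metrics listed in [M] are all robust once divided by their maxima, with a square root taken in Spearman's case. The foot rule, Spearman's metric and Kendall's tau satisfy the four conditions. The Hamming, Cayley and Ulam metrics do not. The theorem shows that the method of [M] applies to every robust Mallows model whose centre can be estimated in the sense of condition 2, with no formula for the metric being needed. Subsequences are unavoidable, since the metrics for different $n$ are unrelated. An analogue for an infinite group is the automatic continuity theorem for measure preserving transformations in [BBM].

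The last theorem addresses the choice of topology. A limit theory for permutations is given by maps $\Phi_n:S_n\to\mathcal X$ into one metric space.

**Theorem 1.12.** *Suppose that $\Phi_n(e)\to o\in\mathcal X$, and that the following hold.*

1. *$\Phi_n$ is robust.*
2. *Under $\mathbb P_n$, $\Phi_n$ satisfies a large deviation principle with speed $n$ and a rate function $I$ that is finite at points arbitrarily close to $o$.*
3. *If $\Phi_n(h_n)\to o$, then $\rho(\Phi_n(h_n\pi_n),\Phi_n(\pi_n))$ and $\rho(\Phi_n(\pi_nh_n),\Phi_n(\pi_n))$ tend to $0$ for all $\pi_n\in S_n$.*

*Then $\Phi_n$ is permuton continuous after relabelling. If $\mathcal X$ is compact, there is also a continuous $F:\mathcal U\to\mathcal X$ with*

$$I(x)=\inf\{D(\mu\|u):F(\mu)=x\}.$$

*The map $L$ itself satisfies conditions 1 to 3.*

So within this class no topology has more continuous statistics than a relabelling of the weak topology. Section 3.2 shows that neither robustness nor the finiteness requirement in condition 2 can be dropped.

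### 1.3. Outline of the paper

Section 2 states Theorem 2.1, a version of Theorem 1.4 for a single pair $(X,Y)$, and derives all the results above from it. Section 3 gives the lower bound on the number of blocks and examples concerning the hypotheses. The appendix proves Theorem 2.1, which is the main step of the paper.

## 2. Proofs of main results

The following theorem is proved in the appendix.

**Theorem 2.1.** *Let $K\ge1$ and $0<\epsilon<1$, and let $X,Y\in S_n$ be independent with $D(X)+D(Y)\le Kn$. Every partition $\mathcal A$ of $[n]$ has a non random refinement $\mathcal B$ such that*

$$|\mathcal B|\le|\mathcal A|\exp(CK^4\epsilon^{-30}),\qquad \mathsf W(YU_{\mathcal B}X,\,YX)\le\epsilon n.$$

Three elementary facts will be used without comment. Inversion preserves $D$ and $\mathsf W$. Multiplication on either side by an independent permutation increases neither of them. Finally, $\mathsf W$ is jointly convex in the two laws.

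The next lemma is the transportation form of Maurey's inequality [Ma] (see also [S]). The definitions of $d_H$ and $\mathsf W$ apply unchanged to bijections between two finite sets.

**Lemma 2.2.** *Let $(A_c)$ and $(B_c)$ be partitions of two sets of size at most $r$, with $|A_c|=|B_c|$. Let $Z$ be a random bijection carrying each $A_c$ onto $B_c$, and let $Z'$ be uniform among such bijections. Then*

$$\mathsf W(Z,Z')\le\sqrt{2r\,(H(Z')-H(Z))}.$$

*Proof.* Let $f$ be 1-Lipschitz for $d_H$, and expose the values of $Z'$ one at a time. The conditional laws that correspond to two possible next values are images of each other under a transposition. So each increment of the Doob martingale of $f(Z')$ lies, given the past, in an interval of length $2$. Hoeffding's lemma gives

$$\log\mathbb E\,e^{s(f(Z')-\mathbb Ef(Z'))}\le rs^2/2,\qquad s\in\mathbb R.\tag{2.1}$$

The relative entropy of $Z$ with respect to $Z'$ is $H(Z')-H(Z)$. By the variational formula for relative entropy,

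$$\mathbb Ef(Z)-\mathbb Ef(Z')\le\frac{H(Z')-H(Z)}s+\frac{rs}2,\qquad s>0.$$

Optimize over $s$ and apply Kantorovich duality. □

*Proof of Theorem 1.4.* Call a partition $\mathcal A$ *sufficient* if $\mathsf W(YU_{\mathcal A}X,YX)\le\epsilon n/2$ for every $Y$ as in the theorem. Suppose that $\mathcal A$ is not sufficient, and let $Y$ witness this. Theorem 2.1, with $2K$ and $\epsilon/4$, gives a refinement $\mathcal B$ with $\mathsf W(YU_{\mathcal B}X,YX)\le\epsilon n/4$. Hence

$$\mathsf W(U_{\mathcal B}X,U_{\mathcal A}X)\ge\mathsf W(YU_{\mathcal B}X,YU_{\mathcal A}X)\ge\epsilon n/4.$$

Under both $U_{\mathcal B}X$ and $U_{\mathcal A}X$, the preimage of a block $a\in\mathcal A$ is $X^{-1}(a)$. Given these sets, $U_{\mathcal A}X$ is uniform among the permutations with these preimages. Applying Lemma 2.2 conditionally, and then Jensen's inequality, gives

$$D(U_{\mathcal B}X)-D(U_{\mathcal A}X)=H(U_{\mathcal A}X)-H(U_{\mathcal B}X)\ge\epsilon^2n/32.$$

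But $0\le D(U_{\mathcal A}X)\le D(X)\le Kn$ for every partition $\mathcal A$. Starting from the partition with one block, a sufficient partition $\mathcal B$ is therefore reached in at most $32K/\epsilon^2$ steps. It has at most $\exp(CK^5\epsilon^{-32})$ blocks.

For $h\in S_{\mathcal B}$, apply sufficiency to both $Y$ and $Yh$. Since $YhU_{\mathcal B}X$ and $YU_{\mathcal B}X$ have the same law, the triangle inequality finishes the proof. □

The following lemma passes from partitions to permutons.

**Lemma 2.3.** *(a) Let $\Phi_n$ be robust. Suppose that for every $\epsilon>0$ there is $q$ such that, for all large $n$, some partition $\mathcal B$ with $|\mathcal B|\le q$ satisfies*

$$\rho(\Phi_n(h\pi h'),\Phi_n(\pi))\le\epsilon\quad\text{for all }\pi\in S_n\text{ and }h,h'\in S_{\mathcal B}.$$

*Then $\Phi_n$ is permuton continuous after relabelling.*

*(b) Let $\Phi_n$ be permuton continuous, with values in a fixed compact space $\mathcal X$. Then every subsequence has a further subsequence along which $\max_\pi\rho(\Phi_n(\pi),F(L(\pi)))\to0$, for some continuous $F:\mathcal U\to\mathcal X$.*

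*Proof.* (a) Let $\mathcal B_{n,i}$ be the partition given for $\epsilon=1/i$, with at most $q_i$ blocks. For the finitely many $n$ where none is given, use one block. Number the blocks of each partition, and sort the points of $[n]$ lexicographically by their block numbers in $\mathcal B_{n,1},\dots,\mathcal B_{n,n}$. Let $\tau_n(k)$ be the $k$th point in this order. After conjugating by $\tau_n$, one may assume that this order is the usual one.

Fix $i$. For $n\ge i$, the common refinement of $\mathcal B_{n,1},\dots,\mathcal B_{n,i}$ consists of intervals $J_1,\dots,J_k$, where $k\le q_1\cdots q_i$. Put

$$N_{ab}(\pi):=\#\{j\in J_a:\pi(j)\in J_b\}.$$

Given $\pi,\pi'$, pair off, for each $(a,b)$, as many points $j'$ counted by $N_{ab}(\pi')$ as possible with points $j$ counted by $N_{ab}(\pi)$. For each pair set $h'(j')=j$ and $h(\pi(j))=\pi'(j')$. These partial injections preserve the intervals, so they extend to permutations $h,h'$ that preserve the intervals. Then $h,h'\in S_{\mathcal B_{n,i}}$, and

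$$d_H(h\pi h',\pi')\le\sum_{a,b}|N_{ab}(\pi)-N_{ab}(\pi')|\le k^2n\,d_\square(L(\pi),L(\pi')).$$

If $d_\square(L(\pi_n),L(\pi_n'))\to0$, robustness now gives $\limsup_n\rho(\Phi_n(\pi_n),\Phi_n(\pi'_n))\le1/i$. Since $i$ is arbitrary, (a) follows.

(b) Take a countable dense set $\{\mu_i\}\subset\mathcal U$, and $\pi_{n,i}\in S_n$ with $L(\pi_{n,i})\to\mu_i$. By diagonalization, pass to a subsequence along which $\Phi_n(\pi_{n,i})$ has a limit $F(\mu_i)$ for every $i$. The $\epsilon$-$\delta$ form of permuton continuity shows that $F$ is uniformly continuous, so it extends to $\mathcal U$. Uniform convergence follows by comparing $L(\pi)$ with the nearest point of a finite $\delta$-net chosen from $\{\mu_i\}$. □

*Proof of Theorem 1.6.* (a) Apply Theorem 1.4 to $X_n$ and to $Y_n^{-1}$ with accuracy $\epsilon/2$, and let $\mathcal B_n$ be the common refinement of the two partitions. Then $|\mathcal B_n|$ is bounded in $n$, and

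$$\mathsf W(Y_nh\pi h'X_n,\ Y_n\pi X_n)\le\epsilon n\qquad(\pi\in S_n,\ h,h'\in S_{\mathcal B_n}).\tag{2.2}$$

Indeed, $h'$ is removed by using $Y_nh\pi$ as the left factor in Theorem 1.4. After inversion, $h^{-1}$ is removed by using $X_n^{-1}\pi^{-1}$ as the left factor. The map from $\pi$ to the law of $Y_n\pi X_n$ is robust for the metric $\mathsf W/n$, so Lemma 2.3(a) applies.

(b) By [M, Theorem 1.4], $L(N_{n,\theta})$ converges in probability to the minimizer $\mu_\theta$ of $\theta\int(x-y)^2d\mu+D(\mu\|u)$ over $\mathcal U$. Comparison with the uniform measure on $k$ equal diagonal squares gives

$$\int(x-y)^2d\mu_\theta\le k^{-2}+\theta^{-1}\log k.$$

So as $\theta\to\infty$, $\mu_\theta$ tends to the diagonal permuton, which is the limit of $L(e)$. Apply the $\epsilon$-$\delta$ form of (a) to $e$ and $N_{n,\theta}$, and average over $N_{n,\theta}$. □

*Proof of Theorem 1.7.* (a) The condition is necessary because $D(U_{\mathcal B})\le n\log|\mathcal B|$. Conversely, let $\mathcal B_n$ be given by Theorem 1.4, with $K$ large enough for both $X_n$ and $Y_n$. Then

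$$\mathsf W(Y_nX_n,\mathbb P_n)\le\epsilon n+\mathsf W(Y_nU_{\mathcal B_n}X_n,\mathbb P_n)\le\epsilon n+\mathsf W(U_{\mathcal B_n}X_n,\mathbb P_n)=\epsilon n+o(n).$$

(b) For any $A,B\subset[n]$, the hypothesis shows that $|V_n(A)\cap B|/n$ has mean $|A||B|/n^2+o(1)$ and variance $o(1)$, uniformly in $A,B$. So $L(\tau_n^{-1}V_n\tau_n)\to u$ in probability, where $\tau_n$ is as in Theorem 1.6. The same holds for an independent uniform permutation $V_n'$. Averaging Theorem 1.6(a) over $(V_n,V_n')$ gives

$$\mathsf W(Y_nV_nX_n,\ Y_nV_n'X_n)=o(n),$$

and $Y_nV'_nX_n$ is exactly uniform. □

For $n\ge k$, let $\mathcal I_k$ be a partition of $[n]$ into $k$ intervals of length at most $\lceil n/k\rceil$. If $h,h'\in S_{\mathcal I_k}$, then $L(h\pi h')$ and $L(\pi)$ agree on the rectangles of the corresponding grid. Hence

$$d_\square(L(h\pi h'),L(\pi))\le8/k,\qquad\text{while}\qquad\mathbb P_n(S_{\mathcal I_k})\ge k^{-n}.\tag{2.3}$$

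*Proof of Theorem 1.9.* For necessity, take $X_n,Y_n$ uniform on $\tau_nS_{\mathcal I_k}\tau_n^{-1}$ with $k$ large, and use (2.3).

For sufficiency, fix $\epsilon\in(0,1)$ and the corresponding $X_n,Y_n$. Choose $\delta\in(0,1)$ such that, for large $n$, $d_H(\pi,\pi')\le\delta n$ implies $|T_n(\pi)-T_n(\pi')|\le\epsilon$. Use (2.2) with accuracy $\epsilon\delta$. Markov's inequality gives

$$|\mathbb E\,T_n(Y_nh\pi h'X_n)-\mathbb E\,T_n(Y_n\pi X_n)|\le2\epsilon,$$

and so $|T_n(h\pi h')-T_n(\pi)|\le4\epsilon$ for $h,h'\in S_{\mathcal B_n}$. Now apply Lemma 2.3(a). □

Call $\ell:S_n\to[0,1]$ a *length* if $\ell(e)=0$, $\ell(\pi^{-1})=\ell(\pi)$ and $\ell(\pi\sigma)\le\ell(\pi)+\ell(\sigma)$. By right invariance the function $\ell_n$ of Theorem 1.10 is a length, and $d_n(\pi,\sigma)=\ell_n(\pi\sigma^{-1})$.

**Lemma 2.4.** *Let $\ell_n$ be robust lengths satisfying condition 3 of Theorem 1.10. For every $\epsilon>0$ there is $q$ such that, for all large $n$, one has $\ell_n\le5\epsilon$ on $S_{\mathcal B}$ for some $\mathcal B$ with $|\mathcal B|\le q$.*

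*Proof.* Choose $\delta\in(0,1)$ such that, for large $n$, permutations that move at most $\delta n$ points have length at most $\epsilon$. Let $X,Y$ be independent and uniform on $A:=\{\ell_n\le\epsilon\}$. By condition 3, Theorem 1.4 applies with a $K$ free of $n$. Let $\mathcal B$ be the partition it gives for accuracy $\delta$.

For $h\in S_{\mathcal B}$ there are then $x,y,x',y'\in A$ with $d_H(yhx,y'x')\le\delta n$. Thus $h=y^{-1}wy'x'x^{-1}$, where $w$ moves at most $\delta n$ points. Each of the five factors has length at most $\epsilon$. □

*Proof of Theorem 1.10.* (a) Condition 1 implies condition 2, with $m=1$ and the observation as the estimator.

Assume condition 2, and draw $\pi_0$ uniformly. Since $0\le d_n\le1$, the joint law of $\pi_0$ and the sample has density at most $e^{\theta mn}$ with respect to $\mathbb P_n^{\otimes(m+1)}$. Under the latter measure $\hat\pi_n\pi_0^{-1}$ is uniform. By Markov's inequality, for large $n$,

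$$\tfrac12\le\mathbb P\big(d_n(\hat\pi_n,\pi_0)\le3\epsilon\big)\le e^{\theta mn}\,\mathbb P_n(\ell_n\le3\epsilon).$$

This gives condition 3.

Assume condition 3. For $\theta>0$,

$$M_{n,\theta,\pi_0}\big(d_n(\pi,\pi_0)>2\epsilon\big)\le e^{(K-\theta\epsilon)n},$$

which gives condition 1. Also $|\ell_n(h\pi h')-\ell_n(\pi)|\le\ell_n(h)+\ell_n(h')$, so Lemmas 2.4 and 2.3(a) give condition 4.

Finally, condition 4 implies condition 3 by (2.3) with $\pi=e$.

(b) Lemma 2.3(b) provides $F$. Since $\mathbb P_n$ is invariant under translation and conjugation,

$$e^{Z_n(\theta)-Z_n(0)}=e^{o(n)}\,\mathbb E_{\mathbb P_n}e^{-\theta nF(L(\pi))}.$$

Similarly, the law of $\tau_n^{-1}\pi\pi_0^{-1}\tau_n$ agrees, up to a uniform factor $e^{o(n)}$, with the tilt of $\mathbb P_n$ by $e^{-\theta nF\circ L}$. As $F$ is bounded and continuous, both claims follow from the large deviation principle for $L$ and Varadhan's lemma ([DZ, Section 4.3]). □

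*Proof of Theorem 1.12.* Define

$$\ell_n(h):=1\wedge\max_{\pi\in S_n}\max\big\{\rho(\Phi_n(h\pi),\Phi_n(\pi)),\ \rho(\Phi_n(\pi h),\Phi_n(\pi))\big\}.$$

This is a length, and it is robust by condition 1.

For every $\epsilon>0$ there is $\delta>0$ such that, for large $n$, $\rho(\Phi_n(h),o)<\delta$ implies $\ell_n(h)\le\epsilon$. Otherwise there would be counterexamples $h_n$ along a subsequence with $\Phi_n(h_n)\to o$, and putting $h_n=e$ for the other $n$ would contradict condition 3. By the large deviation lower bound in condition 2, the event $\{\rho(\Phi_n,o)<\delta\}$ has probability at least $e^{-Kn}$ for some $K$ and all large $n$. So Lemmas 2.4 and 2.3(a) apply, and $\Phi_n$ is permuton continuous after relabelling.

If $\mathcal X$ is compact, take $F$ from Lemma 2.3(b), applied to the relabelled maps. The formula for $I$ follows from the contraction principle, exponential equivalence, and uniqueness of the rate function ([DZ, Theorems 4.2.1, 4.2.13 and Lemma 4.1.4]).

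It remains to check the conditions for $L$. Robustness is clear. The uniform measure on $k$ equal diagonal squares has rate $\log k$ and tends to the diagonal, which gives condition 2. If $L(h_n)$ tends to the diagonal, then $n^{-2}\sum_i|h_n(i)-i|\to0$. Multiplication by $h_n$ on either side moves the cells of $L(\pi_n)$ by this average distance, which gives condition 3. □

## 3. A lower bound and some examples

### 3.1. The number of blocks

Fix an integer $K\ge2$, put $d=K^2$, and let $n\to\infty$ through multiples of $2^d$. Choose functions $s_1,\dots,s_d:[n]\to\{\pm1\}$ that are independent and unbiased under the uniform measure on $[n]$. Draw a uniform $K$-subset $S$ of $[d]$, and let $X$ be uniform on the group of permutations that preserve $s_i$ for all $i\in S$. Let $(S',Y)$ be an independent copy of $(S,X)$. Then $D(X)=D(Y)\le Kn\log2$.

Suppose that $\mathcal B$ satisfies the conclusion of Theorem 1.4 with $\epsilon=1/10$. Set

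$$f_i(\pi):=\frac1n\sum_js_i(j)s_i(\pi(j)),\qquad f:=\max_{i\le d}f_i.$$

These functions are $(2/n)$-Lipschitz for $d_H$. Let $v_i$ be the mean square of the conditional expectation of $s_i$ given $\mathcal B$. By Pinsker's inequality, $v_i$ is at most twice the mutual information between $s_i$ and the block. The $s_i$ are independent, so $\sum_iv_i\le2\log|\mathcal B|$.

Given $S$ and $S'$, the mean of $f_i(YX)$ is $1\{i\in S\cap S'\}$, and the mean of $f_i(YU_{\mathcal B}X)$ is $v_i1\{i\in S\cap S'\}$. The conditional variances are $O(1/n)$, by (2.1) applied to each factor and the Efron-Stein inequality. Therefore

$$\mathbb Ef(YX)\ge\mathbb P(S\cap S'\ne\emptyset)\ge1-\exp(-1),\qquad \mathbb Ef(YU_{\mathcal B}X)\le\frac{2\log|\mathcal B|}{K^2}+o(1).$$

The two expectations differ by at most $1/5$. Hence $|\mathcal B|\ge\exp(K^2/5)$ for large $n$.

### 3.2. The role of the hypotheses

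*Two factors do not suffice in Theorem 1.7(b).* Let $n=2^k$ and identify $[n]$ with $\mathbb F_2^k$. Fix a set $B$ of size $n/2$. Choose a uniform affine hyperplane, and let $X$ be uniform among the permutations that carry it onto $B$. Let $Y$ be an independent copy of $X^{-1}$. Both have $D\le n\log2$, and both satisfy the pair condition, by the 2-transitivity of the affine group.

However, $YX$ always carries some hyperplane onto a hyperplane. There are only $O(n^2)$ pairs of hyperplanes. By (2.1) and a union bound, a uniform permutation is at Hamming distance at least $n/5$ from all such permutations, with probability tending to one.

*The conditions of Theorem 1.12.* The map $\pi\mapsto(L(\pi),\operatorname{sgn}\pi)$ satisfies conditions 2 and 3 but is not robust. The map $\pi\mapsto(L(\pi),d_H(\pi,e)/n)$ satisfies conditions 1 and 3 and a large deviation principle, but its rate is infinite unless the second coordinate equals $1$. Neither map is permuton continuous after any relabelling. To see this, compare $e$ with a transposition in the first case, and with the cyclic shift $i\mapsto i+1$ in the second.

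## 4. Appendix: Proof of Theorem 2.1

It is convenient to replace $X$ by its inverse, and to compare $YX^{-1}$ with $YU_{\mathcal B}X^{-1}$. The common domain of $X$ and $Y$ will be cut into batches. Each batch is chosen by an extremal rule, which forces the conditional entropy of $X$ and $Y$ on it to be almost as large as their one point marginals allow. On such a batch, the comparison reduces to a statement about two matrices.

Three lemmas are needed. The first is a weighted form of Bregman's bound. It is proved by the random ordering argument of [R], and related bounds appear in [CK] and [AR]. Repeated use is made of Gibbs' inequality: $H(\xi)\le-\mathbb E\log p(\xi)$ for any subprobability vector $p$.

**Lemma 4.1.** *Let $\sigma:A\to B$ be a random bijection of finite sets. Let $T$ be a non negative $A\times B$ matrix with row sums at most $1$, such that $p_a:=T(a,\sigma(a))>0$ almost surely. Then*

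$$H(\sigma)\le\mathbb E\sum_{a\in A}\big(-\log p_a-1+\sqrt{p_a}\big).$$

*Proof.* Give the points of $A$ independent uniform times $t_a\in[0,1]$, and reveal $\sigma$ in decreasing order of time. Predict $\sigma(a)$ by the row $T(a,\cdot)$, normalized on the values not yet used. The chain rule and Gibbs' inequality give

$$H(\sigma)\le\mathbb E\sum_a\Big(-\log p_a+\log\sum_{a':\,t_{a'}\le t_a}T(a,\sigma(a'))\Big).$$

Given $\sigma$ and $t_a$, the inner sum has mean at most $p_a+(1-p_a)t_a$. Now apply Jensen's inequality, together with

$$\int_0^1\log(p+(1-p)t)\,dt=-1+\frac{p\log(1/p)}{1-p}\le-1+\sqrt p.$$

The last inequality is $\log(1/p)\le p^{-1/2}-p^{1/2}$, and the case $p=1$ holds by continuity. □

The second lemma is a matrix regularity lemma, proved by an entropy increment in the manner of [FK] and [Ta]. Let $P$ be a matrix with rows indexed by a set $R$, and let $\mathcal C$ be a partition of $R$. Write $P_{\mathcal C}$ for the matrix in which each row is replaced by the average of the rows in its block.

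**Lemma 4.2.** *Let $\lambda\ge3$, $0<t<1$ and $|R|=r$. Let $P,Q$ be independent random $r\times r$ matrices with rows indexed by $R$, entries in $[0,\lambda/r]$, and row sums at most $1$. Every partition $\mathcal A$ of $R$ has a non random refinement $\mathcal C$ such that*

$$|\mathcal C|\le q_0|\mathcal A|,\qquad q_0:=(18\lambda/t^2)^{16t^{-2}\log\lambda},$$

*and*

$$\mathbb E\sum_{c\in\mathcal C}\sum_{x,y}\Big|\sum_{j\in c}(P-P_{\mathcal C})(j,x)\,Q(j,y)\Big|\le tr.\tag{4.1}$$

*Proof.* Suppose that (4.1) fails for $\mathcal C$. Define a seminorm on $\mathbb R^R$ by

$$\|w\|:=\mathbb E\sum_{c\in\mathcal C}\sum_x\Big|\sum_{j\in c}(P-P_{\mathcal C})(j,x)\,w(j)\Big|\ \le\ 2\sum_j|w(j)|,$$

where the expectation is over $P$ only.

Let $w_1,\dots,w_N$, with $N:=\lceil16\lambda/t^2\rceil$, be independent copies of $rQ(\cdot,y)$ for a uniformly random column $y$. Since $P$ and $Q$ are independent, the failure of (4.1) says that $\mathbb E\|w_i\|>tr$. Also $0\le w_i(j)\le\lambda$ and $\mathbb Ew_i(j)\le1$. So the average $s(j):=N^{-1}\sum_iw_i(j)$ satisfies

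$$\mathbb E(s(j)-1)_+\le\sqrt{\lambda/N}\le t/4.$$

Put $p_i(j):=w_i(j)/(N\max\{1,s(j)\})$. Then

$$\sum_ip_i(j)\le1,\qquad\sum_i\Big|\frac{w_i(j)}N-p_i(j)\Big|=(s(j)-1)_+,$$

and therefore $\mathbb E\sum_i\|p_i\|\ge tr/2$.

The function $\sum_i\|p_i\|$ is convex on the polytope $\{p_i(j)\ge0,\ \sum_ip_i(j)\le1\}$, so it attains its maximum at a vertex. This gives disjoint sets $A_1,\dots,A_N\subset R$ with $\sum_i\|1_{A_i}\|\ge tr/2$. Let $\mathcal C'$ be the refinement of $\mathcal C$ by these sets. Then

$$|\mathcal C'|\le(N+1)|\mathcal C|\le\frac{18\lambda}{t^2}|\mathcal C|,\qquad \frac1r\,\mathbb E\sum_{j,x}|P_{\mathcal C'}-P_{\mathcal C}|(j,x)\ge\frac t2.$$

Consider

$$\mathcal E(\mathcal C):=\frac1r\,\mathbb E\sum_{j,x}P_{\mathcal C}(j,x)\log\big(rP_{\mathcal C}(j,x)\big)\in[-1,\log\lambda].$$

The measures $P_{\mathcal C'}/r$ and $P_{\mathcal C}/r$ have the same mass, which is at most $1$. So the inequalities of Pinsker and Jensen give

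$$\mathcal E(\mathcal C')-\mathcal E(\mathcal C)=\frac1r\,\mathbb E\sum_{j,x}P_{\mathcal C'}\log\frac{P_{\mathcal C'}}{P_{\mathcal C}}\ge\frac{t^2}8.$$

Starting from $\mathcal A$, the refinement must therefore stop within $16t^{-2}\log\lambda$ steps. □

The third lemma treats one batch, and needs some notation.

**Definition 4.3.** Let $X,Y$ be independent random bijections from a set $R$ of size $r$ onto two fixed sets. Put

$$P(j,x):=\mathbb P(X(j)=x),\qquad Q(j,y):=\mathbb P(Y(j)=y).$$

Given $\lambda\ge3$, obtain $P',Q'$ from $P,Q$ by replacing all entries larger than $\lambda/r$ by $0$. Call $j\in R$ *light* if $P'(j,X(j))\,Q'(j,Y(j))>0$, and *heavy* otherwise. The same word is applied to the images $X(j)$ and $Y(j)$. Let $\eta$ be the expected fraction of heavy points in $R$.

For a block $c$ of a partition $\mathcal C$ of $R$, set

$$\alpha_c(x):=\sum_{j\in c}P(j,x),\qquad\beta_c(y):=\sum_{j\in c}Q(j,y),$$

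$$G_c(x,y):=\sum_{j\in c}P'(j,x)Q'(j,y),\qquad\widetilde G_c(x,y):=\frac{\alpha_c(x)\beta_c(y)}{|c|}.$$

Finally define

$$\zeta:=\frac1r\sum_{c,x,y}\big(G_c-\widetilde G_c\big)_+(x,y),\qquad g:=\frac1r\Big(\sum_{j\in R}H(X(j),Y(j))-H(X,Y)\Big)-2.$$

Below, $b(\cdot)$ is the binary entropy function.

**Lemma 4.4.** *In the setting of Definition 4.3, the quantity*

$$\delta:=g+2\eta+2b(\eta)+\zeta(1+2\log\lambda)+\frac1\lambda+2\lambda\sqrt{\frac{|\mathcal C|}r}$$

*is non negative, and*

$$\mathsf W(YX^{-1},\,YU_{\mathcal C}X^{-1})\le r\big(\sqrt{2\delta}+2\eta\big).$$

*Proof.* Put $q=|\mathcal C|$ and $Z=YX^{-1}$. In sums over $j$, write $x=X(j)$ and $y=Y(j)$, and let $c$ be the block of $j$. By independence, the probability that a given triple $(c,x,y)$ arises from a light $j$ is $G_c(x,y)$.

Reveal $(X,Y)$ in four stages, and bound the conditional entropy of each.

*Stage 1.* Reveal the sets $X(c),Y(c)$ for all $c\in\mathcal C$. The block containing $X^{-1}(x)$ has law $\alpha_\cdot(x)$, and similarly for $Y$. So the entropy is at most

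$$-\mathbb E\sum_j\log\big(\alpha_c(x)\beta_c(y)\big).$$

*Stage 2.* Reveal which points of the two ranges are heavy. By subadditivity and concavity this costs at most $2rb(\eta)$. Then reveal the preimages of the heavy points. Predict $X^{-1}(x)$ by the probability vector $P(\cdot,x)/\alpha_c(x)$ on its known block $c$, and likewise for $Y$. The total for this stage is at most

$$2rb(\eta)+\mathbb E\sum_{j\text{ heavy}}\log\frac{\alpha_c(x)\beta_c(y)}{P(j,x)Q(j,y)}.$$

*Stage 3.* Reveal the restriction $Z^+$ of $Z$ to the light points. Denote its conditional entropy by $H^+$.

*Stage 4.* Reveal $X^{-1}$ on the light points. This is a bijection between two known sets, and it completes the description of $(X,Y)$. For each light $x$, the block $c$ and the point $y=Z^+(x)$ are known. Apply Lemma 4.1 conditionally, with

$$T(x,j')=1\{j'\in c\}\,\frac{P'(j',x)Q'(j',y)}{G_c(x,y)}.$$

Here

$$\mathbb E\sum_{j\text{ light}}T(x,j)\le\frac{\lambda^2}{r^2}\,\mathbb E\sum_{j\text{ light}}\frac1{G_c(x,y)}\le\lambda^2q,$$

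since there are $qr^2$ triples $(c,x,y)$. By the Cauchy-Schwarz inequality the square roots in Lemma 4.1 contribute at most $\lambda\sqrt{qr}$. So this stage costs at most

$$\mathbb E\sum_{j\text{ light}}\log\frac{G_c(x,y)}{P(j,x)Q(j,y)}-(1-\eta)r+\lambda\sqrt{qr}.$$

The four conditional entropies add up to

$$H(X,Y)=-\mathbb E\sum_j\log\big(P(j,x)Q(j,y)\big)-(2+g)r.$$

All terms indexed by heavy $j$ cancel, as do the remaining terms $\log(PQ)$. What is left is

$$H^+\ge\mathbb E\sum_cn_c\log|c|-(1+g+\eta+2b(\eta))r-\lambda\sqrt{qr}-\Gamma,\tag{4.2}$$

where $n_c$ is the number of light points of $c$, and

$$\Gamma:=\sum_{c,x,y}G_c(x,y)\log\frac{G_c(x,y)}{\widetilde G_c(x,y)}.$$

Here and below, terms with $G_c(x,y)=0$ are omitted.

To bound $\Gamma$, note that $G_c(x,y)\le\lambda\alpha_c(x)/r$ and $\sum_xG_c(x,y)\le\beta_c(y)$. Hence

$$\sum_{c,x,y}\frac{G_c(x,y)^2}{\widetilde G_c(x,y)}\le\sum_{c,x,y}G_c(x,y)\frac{\lambda|c|}{r\beta_c(y)}\le\lambda r.$$

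For $z\ge1$ one has $\log z\le(1-1/z)(1+\log z)$ and $\log z\le2\log\lambda+z/\lambda^2$. Using these with $z=G_c/\widetilde G_c$, and dropping the negative terms where $z<1$, gives

$$\Gamma\le r\zeta(1+2\log\lambda)+r/\lambda.\tag{4.3}$$

The bound $\log m!\le m\log m-m+1+\log m$ for $m\ge1$ implies $\log n_c!\le n_c\log|c|-n_c+2\sqrt{|c|}$. Also $\sum_c\sqrt{|c|}\le\sqrt{qr}$ and $\mathbb E\sum_cn_c=(1-\eta)r$. Combining these with (4.2) and (4.3) gives

$$0\le\mathbb E\sum_c\log n_c!-H^+\le\delta r.\tag{4.4}$$

The first inequality holds because, given stages 1 and 2, $Z^+$ carries the light part of each $X(c)$ onto the light part of $Y(c)$.

Now condition on stages 1 and 2. The bijection $Z':=YU_{\mathcal C}X^{-1}$ is then uniform among those that carry each $X(c)$ onto $Y(c)$. Keep the pairs $(x,Z'(x))$ in which both points are light. Match the remaining light points of $X(c)$ and $Y(c)$ uniformly at random, and call the result $Z''$.

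By symmetry, $Z''$ is uniform among the bijections that carry the light part of each $X(c)$ onto the light part of $Y(c)$. The number of light points where it differs from $Z'$ is at most the number of heavy points in $R$. By Lemma 2.2, Jensen's inequality and (4.4), $Z^+$ can be coupled with $Z''$ with at most $r\sqrt{2\delta}$ disagreements on average. The heavy points and the rematched points add at most $2\eta r$. □

*Proof of Theorem 2.1.* Fix $\gamma\in(0,1/3]$, to be chosen at the end, and set

$$\log\lambda:=\frac{2K}{\gamma^2},\qquad t:=\frac\gamma{3\log\lambda}.$$

Let $q_0$ be as in Lemma 4.2, so that $\log(q_0\lambda^5)\le CK^4\gamma^{-10}$. A refinement with at most $|\mathcal A|q_0\lambda^5$ blocks will be constructed. If $n\le|\mathcal A|q_0\lambda^5$, the partition into singletons will do, so assume that $n$ is larger.

*Step 1: choice of the batches.* Non random disjoint sets $R_1,R_2,\ldots\subset[n]$, and partitions $\mathcal C_s$ of $R_s$, are defined recursively. Let $M_s:=[n]\setminus(R_1\cup\dots\cup R_{s-1})$, and stop as soon as $|M_s|<\gamma n$. Subscripts on $X$ and $Y$ will denote restrictions.

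Let $\mathcal G_s$ be the $\sigma$-field generated by the sets $X(c),Y(c)$ for $c\in\mathcal C_1\cup\dots\cup\mathcal C_{s-1}$. For $R\subset M_s$, let $\mathcal F_s(R)$ be generated by $\mathcal G_s$, $X_{M_s\setminus R}$ and $Y_{M_s\setminus R}$. This $\sigma$-field determines the sets $X(R)$ and $Y(R)$, and so

$$\Delta_s(R):=2\log|R|!-H\big(X_R,Y_R\mid\mathcal F_s(R)\big)\ge0.$$

Choose $R_s$ to maximize

$$\frac{\Delta_s(R)}{|R|}+\gamma\log|R|\tag{4.5}$$

over non empty $R\subset M_s$, and put $\kappa_s:=\Delta_s(R_s)/|R_s|$.

Call $s$ *bad* if $\kappa_s>K/\gamma$, and in this case put $\mathcal C_s:=\{R_s\}$. Otherwise call $s$ *good*. For good $s$, the partition $\mathcal C_s$ is defined in the next step.

*Step 2: a good batch.* Let $s$ be good, and write $R=R_s$, $r=|R|$, $\kappa=\kappa_s$ and $\mathcal F=\mathcal F_s(R)$. Comparing $R$ with $M_s$ in (4.5) gives

$$r\ge|M_s|\exp(-\kappa/\gamma)\ge\gamma n\exp(-K/\gamma^2)\ge n/\lambda.\tag{4.6}$$

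In particular $r\ge2$, and there are at most $\lambda$ good indices.

The $\sigma$-field $\mathcal F$ is generated by a function of $X$ together with a function of $Y$. So $X_R$ and $Y_R$ are conditionally independent given $\mathcal F$. Apply Definition 4.3 to their conditional laws, listing the columns $X(R)$ and $Y(R)$ in increasing order. The matrix $P$ is then a function of $X$ alone, and $Q$ is a function of $Y$ alone. Thus $P'$ and $Q'$ are independent.

Let $\mathcal C_s$ be given by Lemma 4.2, applied to $P',Q'$ and the restriction of $\mathcal A$ to $R$. Since $\sum_{j\in c}P'_{\mathcal C_s}(j,x)Q'(j,y)\le\widetilde G_c(x,y)$, the bound (4.1) gives $\mathbb E\zeta\le t$. Using also (4.6) and $n>|\mathcal A|q_0\lambda^5$,

$$(1+2\log\lambda)\,\mathbb E\zeta\le\gamma,\qquad\frac1\lambda+2\lambda\sqrt{\frac{|\mathcal C_s|}r}\le\frac3\lambda\le3\gamma.\tag{4.7}$$

It remains to bound $g$ and $\eta$. Since $\log r!\ge r\log r-r$,

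$$H(X_R,Y_R\mid\mathcal F)=2\log r!-r\kappa\ge r(2\log r-2-\kappa).\tag{4.8}$$

For $j\in R$, comparing $R$ with $R\setminus\{j\}$ in (4.5) gives

$$\Delta_s(R\setminus\{j\})\le(r-1)\Big(\kappa+\gamma\log\frac r{r-1}\Big)\le(r-1)\kappa+\gamma.$$

By the chain rule,

$$\Delta_s(R)-\Delta_s(R\setminus\{j\})=2\log r-H(X(j),Y(j)\mid\mathcal F).$$

Hence $H(X(j),Y(j)\mid\mathcal F)\le2\log r-\kappa+\gamma$. Summing over $j$ and subtracting (4.8) gives

$$\mathbb Eg\le\gamma.\tag{4.9}$$

For $\eta$, use $z\log z\ge-1/2$ to get

$$r\eta\log\lambda\le\sum_{j,x}P\log^+(rP)+\sum_{j,y}Q\log^+(rQ)\le\sum_{j,x}P\log(rP)+\sum_{j,y}Q\log(rQ)+r.$$

The expectation of the right side is $2r\log r-\sum_jH(X(j),Y(j)\mid\mathcal F)+r$. By subadditivity and (4.8), this is at most $r(\kappa+3)$. Since $\kappa+3\le2K/\gamma$,

$$\mathbb E\eta\le\gamma.\tag{4.10}$$

By (4.7), (4.9), (4.10) and the concavity of $b$, the quantity $\delta$ of Lemma 4.4 satisfies $\mathbb E\delta\le7\gamma+2b(\gamma)$. So the expected $\mathsf W$ distance between the conditional laws of $Y_RX_R^{-1}$ and $Y_RU_{\mathcal C_s}X_R^{-1}$, given $\mathcal F$, is at most

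$$r\,\omega(\gamma),\qquad\omega(\gamma):=\sqrt{14\gamma+4b(\gamma)}+2\gamma.\tag{4.11}$$

*Step 3: the bad batches are small.* Put $D_s:=\Delta_s(M_s)\ge0$, so that $D_1=D(X)+D(Y)\le Kn$. Given $\mathcal G_s$, reveal $X$ and $Y$ on $M_s$ in three parts: the sets $X(c),Y(c)$ for $c\in\mathcal C_s$, then the restrictions to $M_{s+1}$, and then the restrictions to $R_s$.

The first part has conditional entropy at most

$$2\log\frac{|M_s|!}{|M_{s+1}|!\prod_{c\in\mathcal C_s}|c|!},$$

and the second has conditional entropy $2\log|M_{s+1}|!-D_{s+1}$. The chain rule therefore gives

$$D_s-D_{s+1}\ge2\sum_{c\in\mathcal C_s}\log|c|!-H\big(X_{R_s},Y_{R_s}\mid\mathcal G_{s+1},X_{M_{s+1}},Y_{M_{s+1}}\big).$$

The right side is always non negative, because $\mathcal G_{s+1}$ determines $X(c)$ and $Y(c)$ for $c\in\mathcal C_s$. For bad $s$ it equals $\Delta_s(R_s)$, which exceeds $K|R_s|/\gamma$. Summing over $s$ gives

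$$\sum_{s\text{ bad}}|R_s|\le\gamma n.\tag{4.12}$$

*Step 4: assembling the batches.* Let $U_s$ be uniform among the permutations that preserve each block of $\mathcal C_s$ and fix all points outside $R_s$. Take these independent of each other and of $(X,Y)$. Set

$$V_s:=YU_1\cdots U_{s-1}X^{-1},$$

so that $V_1=YX^{-1}$. Given $\mathcal F_s(R_s)$, the permutation $V_s$ consists of the following conditionally independent pieces:

- on $X(M_{s+1})$, a bijection determined by the conditioning;
- on $X(c)$, for each $c\in\mathcal C_1\cup\dots\cup\mathcal C_{s-1}$, a uniform bijection onto $Y(c)$;
- on $X(R_s)$, the bijection $Y_{R_s}X_{R_s}^{-1}$.

The independence holds because, given all of $(X,Y)$, the pieces of the second kind are independent, with laws that depend only on $\mathcal G_s$.

The same description applies to $V_{s+1}$, except that its last piece is $Y_{R_s}U_sX_{R_s}^{-1}$. So $\mathsf W(V_s,V_{s+1})\le|R_s|\,\omega(\gamma)$ for good $s$, by (4.11). For bad $s$, trivially $\mathsf W(V_s,V_{s+1})\le|R_s|$.

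Let $E$ be the union of the bad batches and the final remainder. By (4.12) and the stopping rule, $|E|\le2\gamma n$. Let $\mathcal B$ consist of the blocks of $\mathcal C_s$ for good $s$, together with the restriction of $\mathcal A$ to $E$. Then $\mathcal B$ refines $\mathcal A$, and

$$|\mathcal B|\le|\mathcal A|(q_0\lambda+1)\le|\mathcal A|q_0\lambda^5.$$

The product of all the $U_s$ can be coupled with $U_{\mathcal B}$ so that the two agree outside $E$. Adding up the errors gives

$$\mathsf W(YX^{-1},\,YU_{\mathcal B}X^{-1})\le(\omega(\gamma)+3\gamma)n\le C\gamma^{1/3}n.$$

Finally, take $\gamma$ to be a sufficiently small absolute constant times $\epsilon^3$. The right side is then at most $\epsilon n$, and $\log(q_0\lambda^5)\le CK^4\epsilon^{-30}$. □
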